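\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\one}{\mathbf{1}}

\title{Byzantine Filtering Does Not Beat Blind Trust in\\ High-Dimensional Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a point with $\|\nabla f(x)\|^2\le\epsilon$ for a non-convex function $f(x)=\E_{\xi\sim\mathcal D}f(x;\xi)$, using a trusted server and $K$ workers of which an $\alpha$-fraction are Byzantine. The sample functions are smooth and have bounded gradient noise. Every node stores its samples, and the Byzantine workers know them. We determine the best guarantee that is independent of the dimension. Up to constants and a vanishing error, the optimal success probability is the probability that randomly chosen workers, enough to bring the server to $\Theta(\epsilon^{-3/2})$ samples, are all honest. So it is optimal to choose workers at random and filter nothing, even with unlimited computation and communication. Constant success probability takes $\Theta((\alpha+1/K)\epsilon^{-3/2})$ samples per node. To exceed probability $1-\alpha$, the server needs as many samples, up to a constant, as it would need alone. The lower bound holds for total sample sizes up to $\exp(\epsilon^{-\Omega(1)})$. In contrast, if the server's samples are hidden from the Byzantine workers, then $O(\epsilon^{-3/2}/K+\sqrt\alpha\,\epsilon^{-5/4}+\epsilon^{-1})$ samples per node suffice.
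\end{abstract}

\section{Introduction}
A learning task is spread over many worker nodes (WNs) so that the server node (SN) can draw on more data than it holds. When some WNs are Byzantine, the usual remedy is a filter, which compares the messages and discards those that look wrong. Modern models have very many parameters, so we would like the guarantee of the filter to be independent of the dimension $d$. Khanduri, Bulusu, Sharma and Varshney \cite{KBSV} gave such a guarantee for variance-reduced non-convex optimization. Their SN has samples of its own and filters batch gradients from $K$ WNs. It reaches an $\epsilon$-stationary point with $\tilde O(\epsilon^{-5/3}(K^{-2/3}+\alpha^{4/3}))$ gradients per node.

That analysis needs each batch to be independent of the point at which it is used. The Byzantine nodes influence this point, so they must not know the batch in advance. When the nodes store their data, the standard Byzantine model lets the adversary know all of it \cite{CSX}, and the known non-convex guarantees depend on $d$. In this work, we ask what a dimension-independent filter can achieve on stored data. The answer is that it achieves no more than trusting a few WNs chosen at random.

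\paragraph{Related Work:} For stored data, \cite{CSX,Yin} control the dependence created by the adversary through uniform convergence. For non-convex objectives, \cite{Yin} obtains gradient norm $\tilde O(\alpha/\sqrt n+1/\sqrt{nK})$ from $n$ samples per WN, with factors polynomial in $d$. Outlier-robust methods such as \cite{Sever} likewise use a number of samples that grows with $d$. With fresh randomness in each round, dimension-independent rates are given in \cite{AAL,KBSV,AELA,KHJ,GHRG}. The Byzantine terms in the lower bounds of \cite{AAL,Yin} reflect the estimation of one mean, and are of order $\alpha^2/\epsilon$. The larger bound in \cite{Shi} is for methods that see the WNs only through a worst-case robust aggregator. Blanc and Valiant \cite{BV} show that subsampling neutralizes an adversary's knowledge of the data, at a cost that grows with the size of the domain.

Without Byzantine nodes, SPIDER \cite{SPIDER} uses $O(\epsilon^{-3/2})$ stochastic gradients. This number of oracle calls is optimal under mean-squared smoothness \cite{ACDFSW}, and \cite{PTJ} gives tight oracle bounds for finite sums of smooth functions. Oracle bounds do not restrict a node that knows its sample functions everywhere, a distinction emphasized in \cite{FSSSSW,Arora}.

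Our proof borrows several ideas. An accurate estimate correlates with the samples used to compute it, which is the fingerprinting principle \cite{BUV,DSSUV}. Withholding further information from traced samples comes from adaptive data analysis \cite{HU,SU}. The chain of stages and its smooth gates are in the spirit of \cite{CDHS,ACDFSW}, and weak signals spread over many coordinates are also used in \cite{PTJ}.

\paragraph{Contributions:}
\begin{itemize}
\item We characterize the optimal success probability in terms of $\alpha$, $K$ and the sample sizes at the SN and the WNs (Theorem \ref{thm}). The lower bound covers all algorithms and loses no logarithmic factor. Its main ingredient is an attack that leaves the law of the pooled data unchanged, yet defeats any algorithm that relies on even one forged sample.
\item We obtain the sample complexity $\Theta((\alpha+1/K)\epsilon^{-3/2})$ per node. Summed over the network, each Byzantine WN costs as many samples, up to a constant, as the whole fault-free problem. When an $\alpha$-fraction of individual samples is corrupted, the best dimension-independent gradient norm is of order $\alpha^{1/3}$ (Corollary \ref{cor}).
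\item We show that keeping the SN's samples secret gives a polynomial improvement (Proposition \ref{prop}).
\end{itemize}

\section{Model and Assumptions}
The objective is $f(x)=\E_{\xi\sim\mathcal D}f(x;\xi)$ on $\mathbb R^d$. The SN stores $n_0\ge0$ sample functions and each WN stores $n\ge1$, so there are $N=n_0+nK$ in total. The samples of the SN and of the honest WNs are independent draws from $\mathcal D$. A node knows its sample functions on all of $\mathbb R^d$. An algorithm is any randomized interactive protocol after which the SN outputs a point $\hat x$.

At most $\alpha K$ WNs are Byzantine, where $\alpha\in[0,1/2)$ and $\alpha K$ is an integer. They are chosen before the protocol starts. They know $\mathcal D$ and all stored samples, including those of the SN, and may send arbitrary messages.

\begin{assump}[Smooth samples]\label{a1}
$\|\nabla f(x;\xi)-\nabla f(x';\xi)\|\le L\|x-x'\|$ for all $x,x',\xi$.
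\end{assump}
\begin{assump}[Bounded noise]\label{a2}
$\|\nabla f(x;\xi)-\nabla f(x)\|\le\cV$ for all $x,\xi$.
\end{assump}
\begin{assump}[Bounded gap]\label{a3}
$f(0)-\inf f\le\Delta$.
\end{assump}
\begin{remark}
These are the conditions on the objective used in \cite{KBSV}. A lower bound under them also holds under their weaker mean-square versions.
\end{remark}

\begin{defn}[Optimal success probability]
We call $x$ $\epsilon$-stationary when $\|\nabla f(x)\|^2\le\epsilon$. Let $P^\ast$ be the supremum over algorithms of the worst-case probability that $\hat x$ is $\epsilon$-stationary. The worst case is over all $d$, all instances satisfying Assumptions \ref{a1}--\ref{a3}, and all Byzantine sets and strategies.
\end{defn}
Throughout, we write $N_\epsilon=L\Delta\cV\epsilon^{-3/2}$.

\section{Algorithm and Attack}
To collect $M$ samples, the SN needs $k(M)=\lceil(M-n_0)_+/n\rceil$ WNs. If it picks them at random and $\alpha K$ WNs are Byzantine, then all of its picks are honest with probability
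\[
q(M)=\binom{(1-\alpha)K}{k(M)}\Big/\binom{K}{k(M)} .
\]
We set $q(M)=0$ if $k(M)>K$. Algorithm 1 relies on this event and on nothing else.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Blind Trust}\\
\textbf{Input:} accuracy $\epsilon$, confidence $\delta$, sample budget $M$.
\begin{enumerate}
\item Choose $k(M)$ WNs uniformly at random and pool their samples with those of the SN.
\item Run SPIDER (Lemma \ref{lem:spider}, with $\varepsilon=\sqrt\epsilon/4$) on $T=\lceil\log_2(2/\delta)\rceil$ disjoint parts of the pool.
\item At each of the $T$ outputs, compute the batch gradient on $\lceil32(\cV^2/\epsilon)\log(4T/\delta)\rceil$ unused samples.
\end{enumerate}
\textbf{Output:} the point whose batch gradient has the smallest norm.
\end{minipage}}
\end{center}

\paragraph{Byzantine Attack:} Our hard objective encodes a tree of depth $\Theta(L\Delta/(\cV\sqrt\epsilon))$, and its stationary points describe paths to leaves. To descend an edge, one must guess a sign vector that correlates with a hidden Gaussian vector, and report this correlation very precisely. A sample has information about a subtree only if its own noisy copies of the hidden vectors confirm the reports so far. A guess correlates too strongly with the samples from which it was computed, so these samples drop out. On average, each edge uses up $\Omega(\cV^2/\epsilon)$ samples.

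The Byzantine nodes forge samples that have exactly the right correlation with all other samples. Their correlation with the hidden vectors is too small by a tiny random amount. The pooled data then carry no information about who is Byzantine. However, a report that relies on a forged sample is wrong by an unpredictable amount. The details are in the appendix.

\section{Convergence Guarantees}
\begin{theorem}\label{thm}
There are absolute constants $c_0,C_0>0$ such that, for all $L,\Delta,\cV>0$ and all $\epsilon\le\epsilon_0(L,\Delta,\cV)$, the following hold.\\
(i) For $\delta\in(0,1/2)$ and $M=C_0N_\epsilon\log(1/\delta)$, Algorithm 1 shows that
\[
P^\ast\ge(1-\delta)\,q(M).
\]
(ii) If $\log N\le c_0(\cV^2/\epsilon)^{1/32}$, then
\[
P^\ast\le q(c_0N_\epsilon)+C_0(\epsilon/\cV^2)^{1/8}.
\]
Part (ii) holds even if every sample function is $\cV$-Lipschitz and the Byzantine nodes only replace their stored samples and then follow the protocol.
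\end{theorem}

\begin{corollary}\label{cor}
Let $\epsilon$ be sufficiently small and $\log K\le\frac{c_0}{2}(\cV^2/\epsilon)^{1/32}$.\\
(i) For $n_0=n$, the least $n$ with $P^\ast\ge2/3$ is
\[
\Theta\left(\left\lceil\Big(\alpha+\frac1K\Big)\frac{L\Delta\cV}{\epsilon^{3/2}}\right\rceil\right).
\]
(ii) For $n=1$ and $n_0=0$, we have $P^\ast\ge2/3$ if $(\alpha+1/N)N_\epsilon$ is below an absolute constant, and $P^\ast<2/3$ if it is above another one.\\
(iii) For $N$ as in Theorem \ref{thm}(ii), $P^\ast>1-\alpha+C_0(\epsilon/\cV^2)^{1/8}$ requires $n_0\ge c_0N_\epsilon$.
\end{corollary}

By part (i), the speedup from $K$ WNs is $\Theta(\min\{K,1/\alpha\})$ until $n$ reaches one. Part (ii) concerns corruption of individual samples, and puts the attainable gradient norm at $\Theta((L\Delta\cV(\alpha+1/N))^{1/3})$. By comparison, the gradient at any one fixed point can be estimated to within $O(\cV(\alpha+N^{-1/2}))$. Part (iii) says that, to be more reliable than one random WN, the SN needs a constant fraction of the samples that would let it work alone.

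The attack uses the SN's samples. The next result shows that this is unavoidable. It applies the idea of choosing from a list with a little trusted data \cite{CSV}, and its algorithm can take exponential time.

\begin{proposition}\label{prop}
Suppose that the Byzantine nodes know the samples of all WNs but not those of the SN. For sufficiently small $\epsilon$, success probability $2/3$ is attainable with
\[
n_0=n=O\left(\frac{N_\epsilon}{K}+\sqrt{\frac{\alpha N_\epsilon\cV^2}{\epsilon}}+\frac{\cV^2}{\epsilon}\right).
\]
\end{proposition}
For fixed $\alpha>0$ and $K\asymp\epsilon^{-1/4}$, secrecy therefore lowers the sample size from $\Theta(\epsilon^{-3/2})$ to $\Theta(\epsilon^{-5/4})$. The second order is optimal by Theorem \ref{thm}(ii) with $\alpha=0$.

\section{Conclusion}
We determined the dimension-independent sample complexity of non-convex optimization against Byzantine nodes that know the stored data. No filter improves on blind trust by more than a constant factor. A better guarantee must use fresh or secret samples, a bound on the dimension, further structure of the objective, or superpolynomially many samples. Two questions remain open. Our instances have dimension exponential in a polynomial of $N$ and $1/\epsilon$, and we have not determined the dimension at which filtering stops helping. We also do not know whether the middle term in Proposition \ref{prop} is necessary.

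\appendix
\section{Proofs}
We first define the hard instances. We then prove the results of Section 4 from a series of lemmas, which follow.

We fix four absolute constants in this order: $\kappa$ small, then $\Lambda_1$, $\Lambda_2$ and $\Lambda_3$ large. Constants written $C$ depend on none of them. Constants in $O(\cdot)$ may depend on $\kappa,\Lambda_1,\Lambda_2$. The construction has a noise level $s$, which exceeds a sufficiently large constant, and an integer depth $J$. Put $\tau=(Ns)^{-3}$ and $\zeta=s^{-2}$. Let $D=2^m$ be the least power of two that is at least $(Ns)^{12}$. We assume
\begin{equation}\label{eq:range}
s^{1/2}\le J\le s^{3/2},\qquad(m+1)^{16}\le s .
\end{equation}
In particular, $4Js^2/(D\tau^2)\le\zeta$.

\paragraph{Blocks and words:} For $0\le\ell\le m$, split $\{1,\dots,D^2\}$ into $B_\ell=D^2/2^\ell$ intervals of length $2^\ell$, the \emph{blocks} of level $\ell$. The $D$ blocks of level $m$ are the \emph{top} blocks. A block $b$ of positive level has halves $b',b''$. Put $\gamma_\ell=1+\min\{\ell,m-\ell\}$, so that $\gamma_m=1$ and $\sum_\ell\gamma_\ell^{-2}\le4$. We write $B_b,\gamma_b$ for the values at the level of $b$. A \emph{word} on $b$ is a vector $\sigma\in\{\pm1\}^b$. Its score against $\mathbf v\in\mathbb R^{D^2}$ is
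\[
S_b(\sigma;\mathbf v)=\frac1{|b|}\sum_{r\in b}\sigma_r\mathbf v_r .
\]

\paragraph{The tree:} Let $H_0$ consist of the root. For $j<J$, the children of $h\in H_j$ are the tuples $(h,b,\sigma,\theta)$, where $b$ is a top block, $\sigma$ is a word on $b$, and $\theta\in\tau\mathbb Z\cap[1/4,D]$ is a \emph{label}. These children form $H_{j+1}$. A vertex has at most $D^32^D\le e^D$ children. So there are at most $e^{JD}$ leaves, and at most that many internal vertices.

An instance is specified by $u=(u_h)$, with one vector $u_h\in\mathbb R^{D^2}$ for each internal vertex. We call $u$ \emph{regular} if
\[
D^{-2}\|u_h\|_1\ge3/4\quad\text{and}\quad D^{-2}\|u_h\|^2\le2\qquad\text{for all }h .
\]
Let $\mu_{h,b}=|b|^{-1}\sum_{r\in b}|u_{h,r}|$, the largest score of a word on $b$ against $u_h$. For regular $u$, the average of $\mu_{h,b}^2$ over the blocks of any level is at most $2$.

Suppose the path to $h\in H_j$ has vertices $h_0,\dots,h_j$ and steps $(b_l,\sigma_l,\theta_l)$. For an array $z$ of the same shape as $u$, define
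\[
\dis(h;z)=\max_{1\le l\le j}|\theta_l-S_{b_l}(\sigma_l;z_{h_{l-1}})| ,
\]
with value $0$ at the root. We call $h\in H_j$ \emph{plausible} if $\dis(h;u)\le(3j+2)\tau$.

\paragraph{The samples:} Draw $z\sim\mathcal N(u,s^2I)$. Put $V_h=\one\{\dis(h;z)\le3J\tau\}$, and say that the sample \emph{sees} $h$ if $V_h=1$. This depends only on $z$ at strict ancestors of $h$. A sample that does not see $h$ sees no descendant of $h$. The sample $\xi$ is the list of coefficients
\begin{align*}
A_h&=\one\{\dis(h;z)\le3j\tau\}&&\text{for }h\in H_j,\\
I_{h'}&=V_h\,\one\{\theta\le S_b(\sigma;z_h)<\theta+\tau\}&&\text{for }h'=(h,b,\sigma,\theta),\\
Q_{h,b}(\sigma)&=V_h\operatorname{clip}\big(S_b(\sigma;z_h),\,s/(\kappa\gamma_b^9)\big)&&\text{for internal $h$ and all $b,\sigma$},
\end{align*}
where $\operatorname{clip}(\cdot,\Upsilon)$ is the projection onto $[-\Upsilon,\Upsilon]$. These coefficients are determined by the vectors $z_h$ at the vertices that the sample sees. A bar denotes expectation over $z$ for fixed $u$.

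\paragraph{The sample functions:} A point is $x=(y,t,a,w)$. For $1\le j\le J$, it contains a vector $y_j=(y_h)_{h\in H_j}$ and a scalar $t_j$. For each internal $h$ it contains a scalar $a_h$ and, for each block $b$, a vector $w_{h,b}$ indexed by the words on $b$. At the root we use the constant $y_h=1$. Put $\rho_b=\gamma_b^{-4}B_b^{-1/2}$ and define the compact convex set
\[
\cC=\{x\ge0:\ \|y_j\|\le1,\ t_j\le1,\ \|a\|\le2,\ \|w_{h,b}\|\le\rho_ba_h\text{ for all }j,h,b\}.
\]
On $\cC$ we have $\|w\|\le3$. Fix a smooth non-increasing function $\phi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. Define
\begin{gather*}
v_j=\sum_{h\in H_j}A_hy_h^2,\qquad
g_j=\phi\Big(\sum_{l=1}^j\phi(t_l)^2\Big)\phi(t_{j+1}),\qquad
a_h^\ast=g_jy_h\quad(h\in H_j,\ 0\le j<J),\\
p_{h,b}=\frac{w_{h,b}}{\rho_ba_h},\qquad
\Psi(w,y)=\frac{w^2y}{\sqrt{w^2+y^2}},\qquad\Psi(0,0)=0 .
\end{gather*}
Let $\iota_b$ be the unit vector with equal positive entries on the words on $b$. A word on $b$ is a pair of words on its halves, so we may define
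\[
G_b(p,p',p'')=\phi\Big(\tfrac18\big(\|p\|^2+\|p'\|^2+\|p''\|^2\big)\Big)\,\langle p,\ \iota_b+p'\otimes p''\rangle .
\]
At level $0$ the arguments $p',p''$ and the tensor product are omitted. Let $R=R_1+\dots+R_5$, where
\begin{align*}
R_1&=\Lambda_2\sum_{j=1}^J\big[(\Gamma_j+t_j)v_j-t_j^2/2\big],\qquad\Gamma_j=1\ (j<J),\quad\Gamma_J=s^{1/4},\\
R_2&=\Lambda_1\big(\langle a,a^\ast\rangle-\|a\|^2/2\big),\\
R_3&=\sum_{h,b,\sigma}\gamma_b^6\,Q_{h,b}(\sigma)\,w_{h,b}(\sigma)^2,\\
R_4&=\kappa\sum_{h:\,a_h>0}\ \sum_b\frac{a_h^2}{\gamma_b^4B_b}\,G_b(p_{h,b},p_{h,b'},p_{h,b''}),\\
R_5&=\kappa\sum_{h'=(h,b,\sigma,\theta)}I_{h'}\,\Psi\big(w_{h,b}(\sigma),y_{h'}\big).
\end{align*}
The cutoff in $G_b$ is inactive on $\cC$. Informally, $R_1$ rewards mass on plausible vertices, and $R_2$ places $a$ just above the first depths where this mass is lacking. Then $R_3$ and $R_4$ assemble good long words from good short ones, and $R_5$ passes them to the next depth. For $w,y\ge0$, we have $\partial_y\Psi=w^4(w^2+y^2)^{-3/2}$ and
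\begin{equation}\label{eq:psi}
0\le\partial_w\Psi\le2w,\qquad0\le\partial_y\Psi\le w,\qquad y\,\partial_y\Psi\le w^2,\qquad y+\tfrac\kappa3\partial_y\Psi\ge\tfrac\kappa9w .
\end{equation}
For the last inequality, treat $y\ge w$ and $y\le w$ separately.

Let $\Xi$ apply the map $\mathbf v\mapsto\phi(\|\mathbf v\|^2/72)\mathbf v$ to each of the groups $y_j$, $t_j$ and $(a,w)$. It is the identity within distance $2$ of $\cC$, and every group of $\Xi(x)$ has norm at most $8$. Let $\operatorname{Hub}(r)$ equal $r^2/2$ for $r\le1$ and $r-1/2$ for $r>1$. The sample function is
\[
F(x;\xi)=-R(\Xi(x))+\Lambda_3s\operatorname{Hub}(\operatorname{dist}(x,\cC)).
\]
It is affine in the coefficients, so $\bar F$ and $\bar R$ are given by the same formulas with $\bar A,\bar I,\bar Q$. We call $x\in\cC$ \emph{critical} if
\begin{equation}\label{eq:crit}
\nabla\bar R(x)-e\ \text{ lies in the normal cone of $\cC$ at $x$, for some $e$ with }\|e\|\le\kappa^3 .
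\end{equation}

\paragraph{The attack:} Let $\cB\subseteq\{1,\dots,N\}$ be a random set of forged samples, with any law. Let $\nu_i=0$ for $i\notin\cB$. For $i\in\cB$, let the $\nu_i$ be independent and uniform on $[0,1/(4N)]$. Given $(\cB,\nu)$, draw the vectors $(u_{h,r},z^1_{h,r},\dots,z^N_{h,r})$, independently over $(h,r)$, from the centered Gaussian law with
\begin{equation}\label{eq:attack}
\E u^2=1,\qquad\E z^iz^l=1+s^2\one\{i=l\},\qquad\E uz^i=1-\nu_i .
\end{equation}
To see that this is a covariance, take a vector $(\chi_0,\chi)\in\mathbb R\times\mathbb R^N$ and put $X=\chi_0+\sum_i\chi_i$. The quadratic form is $X^2+s^2\|\chi\|^2-2\chi_0\langle\nu,\chi\rangle$. Its last term has absolute value at most $(|X|+\sqrt N\|\chi\|)\|\chi\|/(2\sqrt N)\le X^2+\|\chi\|^2$.

Let $\xi_i$ be the sample built from $z^i$. The law \eqref{eq:attack} has two properties.
\begin{itemize}
\item The array $u$ is standard Gaussian and independent of $\cB$. Given $(\cB,u)$, the $z^i$ with $i\notin\cB$ are independent draws from $\mathcal N(u,s^2I)$. So the Byzantine nodes can realize this law, by drawing the forged samples from their conditional law given $\cB$, $u$ and the honest samples.
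\item The collection $(z^1,\dots,z^N)$ is independent of $(\cB,\nu)$.
\end{itemize}

\medskip\noindent\textbf{Proof of Theorem \ref{thm}:} \emph{(i)} For small $\epsilon$ we have $1\le\cV^2/\epsilon\le N_\epsilon$, so by Lemma \ref{lem:spider} the budget $M$ covers all steps of Algorithm 1. With probability at least $q(M)$, the chosen WNs are honest. Condition on this event. By Markov's inequality, each run has $\|\nabla f\|\le\sqrt\epsilon/2$ with probability at least $1/2$. So some run does with probability at least $1-\delta/2$. By Lemma \ref{lem:pin}, with probability at least $1-\delta/2$, all $T$ batch gradients have error at most $\sqrt\epsilon/4$. When both events occur, the output has $\|\nabla f\|\le\sqrt\epsilon$.

\emph{(ii)} Let $C_1$ be the constant of Lemma \ref{lem:smooth}, and put
\[
s=\frac{\kappa^3\cV}{4C_1\sqrt\epsilon},\qquad
J=\Big\lfloor\frac{\kappa^3L\Delta}{2C_1\cV\sqrt\epsilon}\Big\rfloor,\qquad
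f(x;\xi)=\frac{2\sqrt\epsilon}{\kappa^3}\cdot\frac{\cV}{L}\,F\Big(\frac{Lx}{\cV};\xi\Big).
\]
As $\epsilon\to0$ we have $J/s\to2L\Delta/\cV^2$. Also $m+1\le12\log_2(Ns)+2$. Hence, for small $c_0$ and $\epsilon$, condition \eqref{eq:range} holds and $Js^2/512\ge c_0N_\epsilon$. By Lemma \ref{lem:smooth}, each $f(\cdot;\xi)$ is $L$-smooth with gradient norm at most $\cV/2$. For regular $u$, Assumption \ref{a3} holds as well.

Choose $\alpha K$ Byzantine WNs uniformly at random, let $\cB$ index their samples, and use \eqref{eq:attack}. The functions $D^{-2}\|u_h\|_1$ and $D^{-1}\|u_h\|$ are $1/D$-Lipschitz. Their means are $\sqrt{2/\pi}>0.79$ and at most $1$. By Gaussian concentration and a union bound, $u$ is regular except with probability $2e^{JD-D^2/C}\le1/s$.

Fix any algorithm, and let the Byzantine nodes follow it on the forged samples. Then $\hat x$ is a function of $\xi_1,\dots,\xi_N$ and independent coins. Project $L\hat x/\cV$ onto $\cC$, and draw a leaf $\hat h$ with probability proportional to $y_h^2$, taking any leaf if $y_J=0$. We have
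\begin{align*}
(1-Cs^{-1/4})\,\Pb[u\text{ regular},\ \hat x\text{ is $\epsilon$-stationary}]
&\overset{(a)}{\le}\Pb[\hat h\text{ is plausible}]\\
&\overset{(b)}{\le}\max_{|U|\ge c_0N_\epsilon}\Pb[U\cap\cB=\emptyset]+\frac1s
\overset{(c)}{\le}q(c_0N_\epsilon)+\frac1s .
\end{align*}
Here $(a)$ combines Lemmas \ref{lem:smooth} and \ref{lem:land}, and $(b)$ is Lemma \ref{lem:info}. Step $(c)$ holds because such a set $U$ contains samples of at least $k(c_0N_\epsilon)$ WNs. Conditionally on regularity, the success probability is therefore at most $q(c_0N_\epsilon)+Cs^{-1/4}$. Some fixed regular $u$ and fixed Byzantine set give at most this value. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:} For $k=k(M)\le K$ we have $1-\alpha k\le q(M)\le(1-\alpha)^k$. Part (iii) follows, since $n_0<c_0N_\epsilon$ implies $k(c_0N_\epsilon)\ge1$.

For the lower bounds in (i) and (ii), we may assume $n\le N_\epsilon$. Then $N\le(K+1)N_\epsilon$, so Theorem \ref{thm}(ii) applies. If $P^\ast\ge2/3$, then $q(c_0N_\epsilon)\ge1/2$, and so $k=k(c_0N_\epsilon)\le\min\{K,1/\alpha\}$. Hence $c_0N_\epsilon\le(k+1)n\le4n/(\alpha+1/K)$.

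For the upper bounds, take $\delta=1/6$ and suppose $n\ge12(\alpha+1/K)M$. In both settings $k(M)\le2M/n$. So $q(M)\ge5/6$ and $P^\ast\ge25/36$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop}:} By the proof of Theorem \ref{thm}(i), $M=O(N_\epsilon)$ honest samples give an $\epsilon/4$-stationary point with probability at least $8/9$. Let $n\ge8M/K$ and $k=\lceil M/n\rceil$, so that $k\le\max\{1,K/4\}$. A random set of $k$ WNs is honest with probability at least $(1-4\alpha/3)^k\ge e^{-3\alpha k}$.

All WNs first send their samples to the SN. The SN draws $\lceil3e^{3\alpha k}\rceil$ independent random sets of $k$ WNs and computes a candidate from each. With probability at least $7/9$, some set is honest and the first such set gives an $\epsilon/4$-stationary point. The candidates are independent of the SN's samples. Suppose $n\ge C(\cV^2/\epsilon)(1+\alpha k)$. By Lemma \ref{lem:pin}, with probability at least $8/9$, these samples estimate the gradients at all candidates to within $\sqrt\epsilon/4$. The candidate with the smallest estimate is then $\epsilon$-stationary. Since $1+\alpha k\le2+\alpha M/n$, the stated $n$ suffices. \hfill$\blacksquare$

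\begin{lemma}\label{lem:info}
Under \eqref{eq:attack}, let the leaf $\hat h$ be a function of $\xi_1,\dots,\xi_N$ and independent coins. Then
\[
\Pb[\hat h\text{ is plausible}]\le\max_{|U|\ge Js^2/512}\Pb[U\cap\cB=\emptyset]+1/s .
\]
The maximum is over fixed sets $U\subseteq\{1,\dots,N\}$, and is $0$ if there are none.
\end{lemma}
\begin{proof}
Let the path to $\hat h$ have vertices $h_0,\dots,h_J$ and steps $(b_j,\sigma_j,\theta_j)$. Let $\cA_j$ be the set of samples that see $h_{j-1}$. For $i\in\cA_j$, put
\[
X_{ij}=S_{b_j}(\sigma_j;z^i_{h_{j-1}}),\quad
X_j^\ast=S_{b_j}(\sigma_j;u_{h_{j-1}}),\quad
\hat X_j=\frac{\sum_{i\in\cA_j}X_{ij}}{s^2+|\cA_j|},\quad
\psi_{ij}=\frac{X_{ij}-\hat X_j}{s^2}.
\]
Then $\sum_{i\in\cA_j}\psi_{ij}=\hat X_j$. With $\psi_0=1/(16N)$, define the sets of samples that were \emph{used}:
\[
U_j=\{i\in\cA_j:|\psi_{ij}|\ge\psi_0\},\qquad\hat U=U_1\cup\dots\cup U_J .
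\]
They are functions of $(z^i)_i$ and the coins, so $\hat U$ is independent of $\cB$. We define two events.

\emph{Event $E_1$:} $|X_j^\ast-\hat X_j+\sum_{i\in\cA_j}\nu_i\psi_{ij}|\le\tau$ for all $j$.

Fix $h\in H_{j-1}$. Condition on $\cB$, $\nu$, the coins, and all $z^i_{h'}$ with $h'\ne h$. This fixes the set $\cA$ of samples that see $h$, and the variables at $h$ still have the law \eqref{eq:attack}. Condition further on $z_h^i$ for $i\in\cA$. This fixes every $\xi_i$, and hence $\hat h$. By the Gaussian regression formula, the coordinates of $u_h$ are now independent with variance at most $1$, and $u_h$ has mean
\[
\sum_{i\in\cA}\frac{1-\nu_i}{s^2}\Big(z_h^i-\frac{\sum_{l\in\cA}z_h^l}{s^2+|\cA|}\Big).
\]
So on $\{h_{j-1}=h\}$, the score $X_j^\ast$ has conditional mean $\hat X_j-\sum_i\nu_i\psi_{ij}$ and conditional variance at most $1/D$. Chebyshev's inequality, summed over $h$ and $j$, gives $\Pb[E_1^c]\le J/(D\tau^2)\le\zeta$.

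\emph{Event $E_2$:} along the path to every leaf,
\[
\sum_{j=1}^J\sum_{i\notin\cB}S_{b_j}(\sigma_j;z^i_{h_{j-1}}-u_{h_{j-1}})^2\le8Js^2 .
\]
For a fixed leaf and given $\cB$, the left side times $D/s^2$ is chi-squared with at most $JN\le JD$ degrees of freedom. By a Chernoff bound, it exceeds $8JD$ with probability at most $2^{JD/2}e^{-2JD}$. A union bound over the leaves gives $\Pb[E_2^c]\le e^{-JD/2}$.

If $E_1$ holds and $\hat h$ is plausible, then
\begin{equation}\label{eq:label}
\Big|\theta_j-\hat X_j+\sum_{i\in\cA_j}\nu_i\psi_{ij}\Big|\le6J\tau\le\psi_0/4\qquad\text{for all }j .
\end{equation}

\emph{Case 1: a forged sample was used.} Condition on $(z^i)_i$, the coins and $\cB$. Take the first pair $(i,j)$ with $i\in U_j\cap\cB$, and condition also on all $\nu_l$ with $l\ne i$. The variable $\nu_i$ is still uniform on $[0,1/(4N)]$. Inequality \eqref{eq:label} confines it to an interval of length at most $12J\tau/\psi_0$. So this case and \eqref{eq:label} occur together with probability at most $768N^2J\tau\le768s^{-3/2}$.

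\emph{Case 2: $\hat U\cap\cB=\emptyset$.} Suppose that $E_1$ and $E_2$ hold and $\hat h$ is plausible. Every forged sample in $\cA_j$ has $|\psi_{ij}|<\psi_0$, so $|\sum_i\nu_i\psi_{ij}|\le\psi_0/4$. Hence both $\theta_j$ and $X_j^\ast$ lie within $\psi_0/2$ of $\hat X_j$. For $i\in U_j$ we get $|X_{ij}-\theta_j|\ge\psi_0/2>3J\tau$, so sample $i$ does not see $h_j$. The sets $U_j$ are therefore disjoint. Since $\theta_j\ge1/4$,
\[
\sum_{i\in U_j}\frac{X_{ij}-X_j^\ast}{s^2}\ \ge\ \sum_{i\in U_j}\psi_{ij}-\frac{N\psi_0}2\ \ge\ \hat X_j-\frac{3N\psi_0}2\ \ge\ \frac14-2N\psi_0=\frac18 .
\]
Sum over $j$ and apply the Cauchy--Schwarz inequality with $E_2$. This gives $Js^2/8\le(8Js^2|\hat U|)^{1/2}$, that is, $|\hat U|\ge Js^2/512$. By independence, $\Pb[|\hat U|\ge Js^2/512,\ \hat U\cap\cB=\emptyset]$ is at most the maximum in the statement. The remaining probabilities add up to at most $1/s$.
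\end{proof}

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_1$ such that every $\nabla F(\cdot;\xi)$ is bounded by $C_1s$ and is $C_1s$-Lipschitz. If $u$ is regular, then $\bar F(0)-\inf\bar F\le C_1J$, and $\|\nabla\bar F(x)\|\le\kappa^3/2$ implies that the projection $x^\circ$ of $x$ onto $\cC$ is critical.
\end{lemma}
\begin{proof}
We first bound the terms of $R$ on the convex set where every group has norm at most $8$.
\begin{itemize}
\item $R_1$ is a sum of functions of the disjoint pairs $(y_j,t_j)$. Its gradient has norm $O(\sqrt J+s^{1/4})$ and is $O(s^{1/4})$-Lipschitz.
\item By Lemma \ref{lem:gate}, the map $(y,t)\mapsto a^\ast$ and its first two derivatives are $O(1)$. The same then holds for $R_2$.
\item $G_b$ is supported in a ball of radius $3$, and its derivatives up to order two are bounded by $C$. Consider $(a,\mathbf v)\mapsto a^2G_b(\mathbf v/a)$, extended by zero to $a\le0$. Away from the origin it is smooth with Hessian bounded by $C$, and its gradient tends to zero at the origin. So this gradient is $C$-Lipschitz. We have $\sum_b\gamma_b^{-4}B_b^{-1}\le4$. Each $w_{h,b}$ occurs in at most two terms of $R_4$, and the weight of each such term, divided by $\rho_b^2$, is at most $C\gamma_b^4$. Hence $\nabla R_4$ vanishes at $0$ and has Lipschitz constant $C(m+1)^4\le Cs^{1/4}$.
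\item $\Psi$ is homogeneous of degree two and smooth away from $0$. For each sample, $R_5$ is a sum over disjoint pairs of coordinates. So $\nabla R_5$ vanishes at $0$ and is $C$-Lipschitz.
\end{itemize}
Thus $\nabla(R-R_3)$ has norm $O(s^{3/4})$ and is $O(s^{1/4})$-Lipschitz. The term $R_3$ is a diagonal quadratic form whose entries at level $\ell$ are at most $s/(\kappa\gamma_\ell^3)$ in absolute value. The Jacobian of $\Xi$ is bounded and Lipschitz, with absolute constants. The penalty has gradient $\Lambda_3s(x-x^\circ)/\max\{1,\|x-x^\circ\|\}$, which is bounded by $\Lambda_3s$ and is $\Lambda_3s$-Lipschitz. The first claim follows.

Now let $u$ be regular and $\|\nabla\bar F(x)\|\le\kappa^3/2$. Since $\|\nabla(\bar R\circ\Xi)\|=O(s)$ and $\Lambda_3$ is large, we have $\|x-x^\circ\|<1$. With $E=\nabla\bar R(x)-\nabla\bar R(x^\circ)$, this gives
\begin{equation}\label{eq:pen}
\Lambda_3s(x-x^\circ)=\nabla\bar R(x^\circ)+E+\nabla\bar F(x).
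\end{equation}
Let $W$ be the diagonal matrix with entries $\gamma_\ell^{-3}$ on the $w$-coordinates of level $\ell$, and $s^{-3/4}$ elsewhere. All its entries lie in $[s^{-3/4},1]$. By the bounds above, $\|E\|\le O(s)\|W(x-x^\circ)\|$. By Lemma \ref{lem:grad} and regularity, the level-$\ell$ part of $\nabla_w\bar R(x^\circ)$ has norm $O(\gamma_\ell^2)$. Since $\sum_\ell\gamma_\ell^{-2}\le4$, we get $\|W\nabla\bar R(x^\circ)\|=O(1)$. Multiplying \eqref{eq:pen} by $W$ now yields
\[
\|E\|\le O(1/\Lambda_3)(1+\|E\|).
\]
So $\|E\|\le\kappa^3/2$ for large $\Lambda_3$. The vector $x-x^\circ$ is normal to $\cC$ at $x^\circ$, so \eqref{eq:pen} shows that $x^\circ$ is critical.

Finally, $\bar F(0)=0$, and $\bar F$ is coercive and so has a minimizer $x$. The preceding paragraph applies to $x$. It gives $\|\nabla\bar R(x^\circ)\|=O(s^{3/4})$ and, by \eqref{eq:pen}, $\|x-x^\circ\|=O(s^{-1/4})$. Hence $-\bar F(x)\le\bar R(x^\circ)+O(s^{1/2})$. On $\cC$ we have $\bar R_1=O(J+s^{1/4})$. The other terms are $O(1)$ there, where we use Lemma \ref{lem:grad} for $\bar R_3$. By \eqref{eq:range}, the gap is $O(J)$.
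\end{proof}

\begin{lemma}\label{lem:land}
Let $u$ be regular and $x$ critical. Then $\|y_J\|^2\ge0.45$, and the sum of $y_h^2$ over the implausible leaves is at most $Cs^{-1/4}$.
\end{lemma}
\begin{proof}
If $\dot x$ is the initial velocity of a curve in $\cC$ starting at $x$, then \eqref{eq:crit} gives
\begin{equation}\label{eq:dir}
\langle\nabla\bar R(x),\dot x\rangle\le\kappa^3\|\dot x\| .
\end{equation}

\emph{Step 1: $|t_j-\bar v_j|\le0.05$ for all $j$.} Move $t_j$ at unit speed towards $\bar v_j\in[0,1]$. By Lemma \ref{lem:gate}, the derivative of $\bar R$ is at least $\Lambda_2|t_j-\bar v_j|-C\Lambda_1$. The claim follows from \eqref{eq:dir} for large $\Lambda_2$.

\emph{Step 2: $\|a-a^\ast\|\le0.04$.} Since $\|a^\ast\|\le\sqrt2$, we may move $(a,w)$ with velocity $(a^\ast-a,-w)$, whose norm is at most $5$. The derivative of $R_2$ is $\Lambda_1\|a^\ast-a\|^2$. The derivative of $\bar R_3$ is $-2\bar R_3\ge-C$, by Lemma \ref{lem:grad}. On $\cC$, the expression $a_h^2G_b$ has $a_h$-derivative in $[-a_h,a_h]$, and its derivative along $-w$ is at least $-4a_h^2$. So $R_4$ contributes at least $-C$. By \eqref{eq:psi}, so does $\bar R_5$. Thus $\Lambda_1\|a^\ast-a\|^2\le C$, and the claim follows for large $\Lambda_1$.

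\emph{Step 3: $t_J>1/2$.} Suppose not. Then $\|g\|^2\ge1/2$ by Lemma \ref{lem:gate}. Call an internal vertex $h\in H_j$ \emph{active} if it is plausible and $g_j>0$. If $g_j>0$ and $j\ge1$, then $\bar v_j\ge0.45$ by Lemma \ref{lem:gate} and Step 1. By Lemma \ref{lem:test}(i), the sum of $y_h^2$ over plausible $h\in H_j$ is then at least $0.4$. This is also true for $j=0$. So the restriction of $a^\ast$ to the active vertices has norm at least $\sqrt{0.2}$. By Step 2, that of $a$ has norm at least $0.4$.

Let $e_h$ be the part of $e$ on the coordinates $(w_{h,b})_b$. Discard the active vertices with $a_h=0$ or $\|e_h\|>\kappa^2a_h$. This removes at most $\kappa^2$ from $\sum a_h^2$, so at least $1/9$ remains. For each remaining $h$, each top block $b$, and each $\sigma$ with $S_b(\sigma;u_h)\ge1/3$, take the child $h'$ given by Lemma \ref{lem:test}(iii) and put $y^+_{h'}=w_{h,b}(\sigma)$. All other entries of $y^+$ are zero. Lemma \ref{lem:amp} gives $\|y^+\|\ge1/18$.

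For $\eta\ge0$, replace each $y_j$ by
\[
\frac{y_j+\eta y_j^+}{(1+2\eta\langle y_j^+,y_j\rangle+\eta^2\|y_j^+\|^2)^{1/2}} .
\]
This curve stays in $\cC$. Its initial velocity is $\dot y_j=y_j^+-\langle y_j^+,y_j\rangle y_j$, and $\|\dot y\|\le\|y^+\|$. Put $\Lambda^{(j)}=\Lambda_2(\Gamma_j+t_j)\ge\Lambda_2$. If $y_j^+\ne0$, then $g_{j-1}>0$, so $t_j<3/4$ and $\bar v_j\le0.8$. For such $j$, and for $h'$ in the support of $y_j^+$,
\[
\langle\nabla_{y_j}\bar R,y_j\rangle\overset{(a)}{\le}1.6\Lambda^{(j)}+C\Lambda_1,\qquad
\partial_{y_{h'}}\bar R\overset{(b)}{\ge}1.8\Lambda^{(j)}y_{h'}+\tfrac\kappa3\partial_y\Psi(y_{h'}^+,y_{h'}).
\]
Here $(a)$ uses \eqref{eq:psi}. Step $(b)$ uses $\bar A_{h'}\ge0.9$, $\bar I_{h'}\ge1/3$ and $\partial_{y_{h'}}R_2\ge0$. Choose $\Lambda_2$ with $0.2\Lambda_2\ge C\Lambda_1+1$. Then, by \eqref{eq:psi},
\[
\langle\nabla_y\bar R,\dot y\rangle\ge\sum_{h'}y_{h'}^+\Big(y_{h'}+\tfrac\kappa3\partial_y\Psi(y_{h'}^+,y_{h'})\Big)\ge\frac\kappa9\|y^+\|^2 .
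\]
With \eqref{eq:dir} this gives $\kappa/162\le\kappa^3$, which is false for small $\kappa$.

\emph{Step 4.} By Steps 1 and 3, $\|y_J\|^2\ge\bar v_J\ge0.45$. Write $y_J=y'+y''$, where $y'$ is supported on the plausible leaves and $y''$ on the others. The curve
\[
(1+2\eta\|y''\|^2)^{1/2}y'+(1-2\eta\|y'\|^2)^{1/2}y''
\]
has constant norm and initial speed at most $1$. By Lemma \ref{lem:test}(i), the initial derivative of $\bar v_J$ along it is at least $2(0.45-2\zeta)\|y''\|^2\ge0.8\|y''\|^2$. Apart from $\bar R_1$, only $\bar R_5$ involves $y_J$, and it contributes at least $-C$. So \eqref{eq:dir} gives $\Gamma_J\|y''\|^2\le C$.
\end{proof}

\begin{lemma}\label{lem:amp}
Let $u$ be regular and $x$ critical. Let $h$ be a plausible internal vertex with $a_h>0$, and suppose that the part $e_h$ of $e$ on the coordinates $(w_{h,b})_b$ has $\|e_h\|\le\kappa^2a_h$. Then
\[
\sum_{b\text{ top}}\ \sum_{\sigma:\,S_b(\sigma;u_h)\ge1/3}w_{h,b}(\sigma)^2\ge a_h^2/36 .
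\]
\end{lemma}
\begin{proof}
We drop $h$ from $p$, $\bar Q$, $\Phi$, $\mu$ and $\beta$, and take all scores against $u_h$. Put $\tilde e_b=\sqrt{B_b}\,e_{h,b}/a_h$. Restrict \eqref{eq:crit} to the set $\{w_{h,b}\ge0,\ \|w_{h,b}\|\le\rho_ba_h\}$ and use Lemma \ref{lem:grad}. We obtain a multiplier $\lambda_b\ge0$, which is zero unless $\|p_b\|=1$, such that
\begin{equation}\label{eq:kkt}
2\gamma_b^2(\bar Q_b(\sigma)-\lambda_b)p_b(\sigma)+\kappa\Phi_b(\sigma)\le\tilde e_b(\sigma),\quad\text{with equality if }p_b(\sigma)>0 .
\end{equation}
Call $b$ \emph{sound} if $\|\tilde e_b\|<\kappa/2$. A sound block has two properties.

(P1) By \eqref{eq:kkt}, the restriction of $\Phi_b$ to $\{\bar Q_b\ge\lambda_b\}$ has norm less than $1/2$. Since $\bar Q_b$ is odd in $\sigma$, the restriction of $\iota_b$ to $\{\bar Q_b\ge0\}$ has norm at least $1/\sqrt2$. So $\lambda_b>0$ and $\|p_b\|=1$.

(P2) The equality in \eqref{eq:kkt} gives $2\gamma_b^2\|(\bar Q_b-\lambda_b)p_b\|\le35\kappa$. Hence the distribution $p_b^2$ puts mass at least $1/2$ on $\{\bar Q_b\ge\lambda_b-25\kappa\gamma_b^{-2}\}$. By Lemma \ref{lem:grad}(iii), these words have score at least
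\[
\omega_b:=\lambda_b-25\kappa\gamma_b^{-2}-\beta_b .
\]

Put $\omega_b=0$ for unsound blocks, and let $\delta_b=2\beta_b+25\kappa\gamma_b^{-2}$. Every block has $-\delta_b\le\omega_b\le\mu_b$. We claim that
\begin{equation}\label{eq:rec}
\begin{aligned}
\omega_b&\ge\mu_b-\delta_b&&\text{if $b$ is sound and of level $0$},\\
\omega_b&\ge\tfrac12(\omega_{b'}+\omega_{b''})-\delta_b&&\text{if $b,b',b''$ are sound}.
\end{aligned}
\end{equation}
At level $0$, both entries of $\iota_b$ exceed $1/2$. So (P1) gives $\lambda_b>\max_\sigma\bar Q_b(\sigma)\ge\mu_b-\beta_b$, which proves the first line. For the second, apply (P2) to the halves. The vector $p_{b'}\otimes p_{b''}$ has norm at least $1/2$ on the words of score at least $(\omega_{b'}+\omega_{b''})/2$. By (P1), one of these words has $\bar Q_b<\lambda_b$. Hence $\lambda_b\ge(\omega_{b'}+\omega_{b''})/2-\beta_b$, as required.

Call a block \emph{spoiled} if it or one of its halves is unsound, and let $Z$ be the union of the spoiled blocks. Induction on the level gives
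\[
|b|\,\omega_b\ge\sum_{r\in b\setminus Z}|u_{h,r}|-\sum_{b^\circ\subseteq b}|b^\circ|\,\delta_{b^\circ},
\]
where the last sum is over blocks. Indeed, for a spoiled block the first sum is empty, and for any other block we use \eqref{eq:rec}. Moreover,
\[
\frac{|Z|}{D^2}\le\sum_{b\text{ unsound}}\frac2{B_b}\le\frac8{\kappa^2}\sum_b\frac{\|\tilde e_b\|^2}{B_b}=\frac{8\|e_h\|^2}{\kappa^2a_h^2}\le8\kappa^2 .
\]
Regularity, the Cauchy--Schwarz inequality and Lemma \ref{lem:grad}(iii) now give
\[
\frac1D\sum_{b\text{ top}}\omega_b\ge\frac34-4\kappa-\sum_b\frac{\delta_b}{B_b}\ge\frac34-C\kappa\ge\frac23 .
\]
Let $\pi$ be the fraction of top blocks with $\omega_b\ge1/3$. Since $\omega_b\le\mu_b$, we have $2/3\le1/3+\sqrt{2\pi}$, so $\pi\ge1/18$. These blocks are sound, and $w_{h,b}=a_hp_b/\sqrt D$ on them. Property (P2) completes the proof.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $u$ be regular and $x\in\cC$.\\
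(i) We have $|\bar Q_{h,b}|\le\mu_{h,b}$ and $|\bar R_3(x)|\le C$.\\
(ii) If $a_h=0$, then $\nabla_{w_{h,b}}\bar R=0$. Otherwise, with entrywise products and inequalities,
\[
\nabla_{w_{h,b}}\bar R=\frac{a_h}{\sqrt{B_b}}\big(2\gamma_b^2\bar Q_{h,b}\,p_{h,b}+\kappa\Phi_{h,b}\big),\qquad
\Phi_{h,b}\ge\iota_b+p_{h,b'}\otimes p_{h,b''},\qquad\|\Phi_{h,b}\|\le34 .
\]
(iii) If $h$ is plausible, there are numbers $\beta_{h,b}$ with $|\bar Q_{h,b}(\sigma)-S_b(\sigma;u_h)|\le\beta_{h,b}$ for all $\sigma$, and $\sum_b\beta_{h,b}/B_b\le C\kappa$.
\end{lemma}
\begin{proof}
Let $b$ have level $\ell$. The indicator $V_h$ is independent of $z_h$, so $\bar Q_{h,b}(\sigma)=\bar V_h\,\varphi(S_b(\sigma;u_h))$. Here $\varphi(\mu)=\E\operatorname{clip}(\mu+Y,\Upsilon)$, with $Y\sim\mathcal N(0,s^22^{-\ell})$ and $\Upsilon=s/(\kappa\gamma_\ell^9)$. We have $\varphi(0)=0$ and
\[
0\le1-\varphi'(\mu)=\Pb[|\mu+Y|>\Upsilon]\le\min\{1,(|\mu|+s2^{-\ell/2})/\Upsilon\}.
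\]
So $|\bar Q_{h,b}|\le\mu_{h,b}$, and $|\bar R_3|\le\sum_ha_h^2\sum_b\gamma_b^{-2}\mu_{h,b}/B_b\le C$. This proves (i).

For (iii), Lemma \ref{lem:test}(ii) lets us take $\beta_{h,b}=\zeta\mu_{h,b}+\kappa\gamma_\ell^9\mu_{h,b}(\mu_{h,b}/s+2^{-\ell/2})$. By regularity and \eqref{eq:range},
\[
\sum_b\frac{\beta_{h,b}}{B_b}\le2(m+1)\zeta+2\kappa\sum_{\ell=0}^m(\ell+1)^9\Big(\frac1s+2^{-\ell/2}\Big)\le C\kappa .
\]

For (ii), if $a_h=0$ then all $w_{h,b}$ vanish, and so do the corresponding gradients of $\bar R_3$, $R_4$ and $\bar R_5$. Otherwise, the first term comes from $\bar R_3$. The term of $R_4$ indexed by $b$ contributes $\iota_b+p_{h,b'}\otimes p_{h,b''}$ to $\Phi_{h,b}$, which has norm at most $2$. If $\ell<m$, the term of the parent block contributes a non-negative vector of norm at most $2(\gamma_\ell/\gamma_{\ell+1})^4\le32$. If $\ell=m$, then $\bar R_5$ contributes a vector between $0$ and $2p_{h,b}$, by \eqref{eq:psi} and $\sum_\theta I_{(h,b,\sigma,\theta)}\le1$.
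\end{proof}

\begin{lemma}\label{lem:test}
Let $u$ be regular and $h\in H_j$.\\
(i) If $h$ is implausible, then $\bar A_h\le\zeta$.\\
(ii) If $h$ is plausible and $j<J$, then $\bar V_h\ge1-\zeta$.\\
(iii) In case (ii), let $b$ be a top block and $S_b(\sigma;u_h)\ge1/3$. Then some child $h'=(h,b,\sigma,\theta)$ has $\bar I_{h'}\ge1/3$ and $\bar A_{h'}\ge1-\zeta$.
\end{lemma}
\begin{proof}
On a top block, the scores of a word against $z$ and $u$ differ by an $\mathcal N(0,s^2/D)$ variable. By Chebyshev's inequality, any $J$ given differences are all at most $\tau/2$ in absolute value with probability at least $1-\zeta$. Applying this to the path to $h$ proves (i) and (ii).

For (iii), include the score of $\sigma$ in this event. Regularity gives $S_b(\sigma;u_h)\le\sqrt{2D}$. On the event, $V_h=1$, and $\tau\lfloor S_b(\sigma;z_h)/\tau\rfloor$ takes at most two values. Both are labels within $3\tau/2$ of $S_b(\sigma;u_h)$. Let $\theta$ be the more likely one, so that $\bar I_{h'}\ge(1-\zeta)/2$. We have $\dis(h';u)\le(3j+2)\tau$. Hence $\dis(h';z)\le3(j+1)\tau$ on the event.
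\end{proof}

\begin{lemma}\label{lem:gate}
The vector $g=(g_0,\dots,g_{J-1})$ has $\|g\|^2\le2$, and the first two derivatives of $t\mapsto g$ have operator norm at most $C$. If $t_J\le1/2$, then $\|g\|^2\ge1/2$. If $g_j>0$, then $t_{j+1}<3/4$ and, when $j\ge1$, also $t_j>1/2$.
\end{lemma}
\begin{proof}
Put $\Sigma_j=\sum_{l=1}^j\phi(t_l)^2$, and let $j^\ast$ be the largest $j<J$ with $\Sigma_j\le1$. For $j>j^\ast$, $g_j$ vanishes near $t$. Also $\sum_{j\le j^\ast}\phi(t_{j+1})^2=\Sigma_{j^\ast+1}\le2$, which bounds $\|g\|^2$. For $j\le j^\ast$, we have $\|\nabla\Sigma_j\|\le C\sqrt{\Sigma_j}\le C$ and $\|\nabla^2\Sigma_j\|\le C$. So the first two derivatives of $g_j$ along a unit vector $\dot t$ are at most $C(\phi(t_{j+1})+|\dot t_{j+1}|)$ in absolute value. Their squares sum to at most $C$.

If $t_J\le1/2$, then $\Sigma_J\ge1$. Let $j^\circ<J$ be the largest index with $\Sigma_{j^\circ}\le1/2$. Then $\sum_{j\le j^\circ}g_j^2=\Sigma_{j^\circ+1}>1/2$. Finally, $g_j>0$ implies $\phi(t_{j+1})>0$ and, for $j\ge1$, $\phi(t_j)^2\le\Sigma_j<3/4$.
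\end{proof}

\begin{lemma}[\cite{SPIDER}, Theorem 1]\label{lem:spider}
Under Assumptions \ref{a1}--\ref{a3} and for $0<\varepsilon\le\cV$, SPIDER uses $O(L\Delta\cV\varepsilon^{-3}+\cV^2\varepsilon^{-2})$ independent samples and returns a point $x$ with $\E\|\nabla f(x)\|\le\varepsilon$.
\end{lemma}

\begin{lemma}[Pinelis' inequality; see \cite{AAL}, Lemma 2.4]\label{lem:pin}
If $Y_1,\dots,Y_B\in\mathbb R^d$ are independent and centered with $\|Y_i\|\le\cV$, then $\|B^{-1}\sum_iY_i\|^2\le2\cV^2\log(2/\delta)/B$ with probability at least $1-\delta$.
\end{lemma}

\end{document}
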